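# Embedding the node distance of small graph classes into squared Euclidean space

Claude

*Autonomous unpublished manuscript*

**Abstract:** The node distance between two labeled graphs is the least number of vertices whose removal makes the graphs identical. The definition applies to any structures with binary relations. On linear orders it gives the Ulam metric, which Charikar and Krauthgamer embedded into $\ell_1$ with distortion $O(\log n)$. We show that, when the target is squared Euclidean space, polylogarithmic distortion follows from counting alone. For every hereditary class with at most $2^{O(n)}n!$ labeled binary structures on $n$ vertices, the node distance embeds into $\ell_2^2$ with distortion $(\log n)^{O(1)}$. This covers planar graphs, all proper minor-closed classes, and all classes of bounded twin-width. The exponent of $n!$ is best possible: for every $\varepsilon>0$, some hereditary class with at most $(n!)^{1+\varepsilon}$ members requires polynomial distortion.

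Our main technical result determines, up to polylogarithmic factors, the worst-case $\ell_2^2$ distortion in terms of a relaxed crossing number. It also gives distortion $n^{o(1)}$ for monadically dependent graph classes, and it implies that a subgraph-closed class has polylogarithmic distortion exactly when it has polylogarithmic degeneracy. The embeddings yield constant-size sketches and near neighbor data structures with the same approximation factors.

**Key words and phrases:** metric embedding, Ulam metric, node distance, small classes, crossing number, sketching

## 1 Introduction

Two rankings of the same items are close if they coincide once a few items are discarded. The same test makes sense for two hierarchies, two partial orders, or two snapshots of a network. It is tolerant of outliers, because a single discarded item can account for a very large number of disagreeing pairs. For the same reason, the Hamming distance between the underlying relations is a poor substitute for it.

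For rankings this distance is the Ulam metric. Charikar and Krauthgamer [9] embedded it into $\ell_1$ with distortion $O(\log n)$, and deduced constant-size sketches and algorithms for nearest neighbor search. They suggested that polylogarithmic distortion might extend to the edit distance on all strings. According to a recent preprint [19] it does not, and the bound $2^{O(\sqrt{\log n\log\log n})}$ of Ostrovsky and Rabani [20] is optimal up to the constant in the exponent. So which property of permutations makes them tractable? We keep the assumption that the items have distinct names, and give up the linear order.

**The node distance** Fix a finite set $\Sigma$ of names, and a finite set $\Gamma$ of types equipped with an involution. A *binary structure*, or simply a *structure*, is a matrix $M:V\times V\to\Gamma$, where $V=V(M)\subseteq\Sigma$ and $M(v,u)$ is the image of $M(u,v)$ under the involution. A graph is represented by its adjacency matrix, and a linear order by a matrix over $\{<,=,>\}$. Any finite list of unary and binary relations can be represented in this way.

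The *node distance* $\mathrm{ND}(M,M')$ is the least size of a set $X\subseteq\Sigma$ such that deleting $X$ from $M$ and from $M'$ leaves the same structure. Names are respected, so no isomorphism is involved. For two strings of length $n$ without repeated characters, viewed as linear orders, $\mathrm{ND}$ is within a factor 2 of the edit distance. For graphs it is a labeled version of the common subgraph distance [8], and it is within a factor 2 of the distance that underlies node differential privacy [15].

**Embeddings** A metric $d$ embeds into *squared Euclidean space* $\ell_2^2$ with *distortion* $\alpha$ if there is a map $f$ into a Hilbert space that satisfies, after scaling,
$$d(p,q)\le\|f(p)-f(q)\|^2\le\alpha\, d(p,q)\qquad\text{for all }p,q .$$
Since $\ell_1$ embeds into $\ell_2^2$ with distortion 1, this requirement is weaker than embedding into $\ell_1$, and lower bounds for $\ell_2^2$ also hold for $\ell_1$. It is nevertheless enough for sketching and near neighbor search. The *distortion of a class* of structures is the least such $\alpha$ for the node distance on its members with at most $n$ vertices.

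### 1.1 Results

A class is *hereditary* if it is closed under isomorphism and vertex deletion. Write $\mathcal C_n$ for the set of members of $\mathcal C$ with vertex set $\{1,\dots,n\}$. A hereditary class is *small* if $|\mathcal C_n|\le 2^{O(n)}n!$. Linear orders are the basic example.

We prove that **every small class of binary structures has distortion $(\log n)^{O(1)}$** (Theorem 3.1). Every hereditary class with $|\mathcal C_n|\le (n!)^{1+o(1)}$ has distortion $n^{o(1)}$. On the other hand, for every $\varepsilon>0$, some hereditary graph class with $|\mathcal C_n|\le(n!)^{1+\varepsilon}$ for large $n$ has distortion $n^{\Omega(1)}$ (Theorem 4.4). Thus $n!$ is, up to $o(1)$ in the exponent, the largest growth rate that forces subpolynomial distortion.

The upper bounds come from a single parameter. Given an ordering $r_1,\dots,r_m$ of a set $U\subseteq V(M)$, let $\mathrm{alt}(c)$ be the number of indices $i$ with $M(r_i,c)\ne M(r_{i+1},c)$.

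**Definition 1.1.** Let $k\ge1$. A structure $M$ has *alternation width* at most $k$ if every $U\subseteq V(M)$ has an ordering with
$$\sum_{c\in V(M)}\max\{\mathrm{alt}(c)-k,\,0\}\le k|U| .$$

This relaxes the crossing number of a spanning path [25], which requires $\mathrm{alt}(c)\le k$ for every $c$. Linear orders have alternation width at most 2.

Our main result, proved in Section 2, is that the structures of alternation width at most $k$ have distortion $O(k\log^{45}n)$. Section 4 shows that their optimal distortion is $\min\{k,\sqrt n\}$ up to polylogarithmic factors.

We have not optimized the power of the logarithm. For permutations themselves, [9] remains stronger in both the distortion and the target space. We do not know whether our upper bounds hold for $\ell_1$, or for relations of higher arity.

**Techniques** In a good ordering, most entries of a row can be predicted from nearby rows. One would like to record, for each row, a hash of the places where the prediction fails. The obstacle is that the ordering is not given and cannot be chosen stably. One new vertex with an arbitrary neighborhood can force a completely different ordering.

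We therefore choose *fractional* predictors by a regularized convex program, which may exclude columns at a price. Excluded vertices are handled as rows in later rounds. Passing from one round to the next requires rounding, and a constant loss per round would add up to polynomial distortion. We avoid this by making exclusion much more expensive than postponement. The loss per round is then $1+O(1/\log n)$.

The same danger arises when we recover a deletion set from the predictions at $O(\log n)$ scales. There we avoid it by making the predictors form a flow from each scale to the next.

**Applications** Section 3 treats small classes, classes with few neighborhoods, and sparse graphs. Monadically dependent graph classes have distortion $n^{o(1)}$. Graphs of degeneracy $q$ have distortion $q(\log n)^{O(1)}$, and every subgraph-closed class has a lower bound polynomially related to its degeneracy, up to a logarithmic factor. In each case we obtain constant-size sketches, computable in expected polynomial time, and near neighbor search with sublinear query time.

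### 1.2 Related work

Andoni and Krauthgamer [4] proved a lower bound of $\Omega(\log n/\log\log n)$ for the Ulam metric, which also holds for $\ell_2^2$. Hence small classes do not in general have constant distortion. Andoni, Indyk and Krauthgamer [3] embedded the Ulam metric with constant distortion into an iterated product space. We are not aware of an earlier embedding with subpolynomial distortion for the node distance on planar graphs. Sketching distances between the vertices of one graph, as in [12], is a different problem.

The node distance of two graphs on the same vertices is the vertex cover number of their symmetric difference. It can therefore be estimated with dynamic streaming algorithms for matching size [5]. For bounded arboricity, the recent algorithm of McGregor [17] uses $\tilde O(n^{2/3})$ space. Our sketches have a worse approximation factor and are not linear, but their size is constant.

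Selecting a stable optimum by strongly convex regularization is an established idea. See Raskhodnikova and Smith [22] for vertex deletion, and Varma and Yoshida [24] for edge deletion. Node-stable graph projections are studied in [1]. These works bound how far an output can move, whereas an embedding must also separate all distant inputs.

The route from counting to crossing numbers in Sections 3.1 and 3.2 is due to Bonnet, Duron, Sylvester and Zamaraev [6], building on Welzl [25]. Our lower bounds use the Fourier method of Khot and Naor [16]. The class in Theorem 4.4 follows the idea of Hatami and Hatami [13] of taking the hereditary closure of a few locally sparse random graphs.

### 1.3 Notation

Let $[n]=\{1,\dots,n\}$ and $a_+=\max\{a,0\}$. Throughout, $n\ge2$, $\log$ has base 2, and a norm without a subscript is a Hilbert norm. In a pair $(r,c)$ we call $r$ the *row* and $c$ the *column*.

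For probability distributions put $H^2(\mu,\mu')=\sum_\sigma(\sqrt{\mu(\sigma)}-\sqrt{\mu'(\sigma)})^2$. This quantity is subadditive over the factors of product distributions.

We use two Chernoff bounds for a sum $S$ of independent indicators. If $\mathbb ES\le a$, then $\Pr[S\ge2a]\le e^{-a/3}$. If $\mathbb ES\ge a$, then $\Pr[S\le a/2]\le e^{-a/8}$.

**The Gaussian kernel** Following Schoenberg [23], map a real vector $v$ to the function $\Psi(v):\zeta\mapsto\exp(\sqrt{-1}\langle\zeta,v\rangle)$ in $L_2$ of the standard Gaussian measure. Then $\Psi(v)$ is a unit vector, and
$$\langle\Psi(v),\Psi(v')\rangle=e^{-\|v-v'\|^2/2},\qquad \|\Psi(v)-\Psi(v')\|^2\le\min\{2,\|v-v'\|^2\}.$$

## 2 Embedding the node distance

**Theorem 2.1.** *For all $n$ and $k\ge1$, the node distance on binary structures with at most $n$ vertices and alternation width at most $k$ embeds into $\ell_2^2$ with distortion $O(k\log^{45}n)$. The implied constant is absolute.*

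We first reduce to a common vertex set. Choose a random map $\pi:\Sigma\to[4n^3]$, rename the vertices of $M$ by $\pi$, and fill the unused rows and columns with a new type $\bot$. If $\pi$ is not injective on $V(M)$, use the all-$\bot$ structure instead. Placing the unused rows last shows that the width grows by at most 1.

The distance between two structures is preserved with probability at least $1-1/(2n)$, and it never exceeds $2n$. Its expectation is therefore within a factor 2 of the original distance. Taking a weighted direct sum over $\pi$ and renaming $n$ and $k$, we may assume that all structures have vertex set $V=[n]$.

**Parameters** Let $L=\lceil\log n\rceil+2$. There are $L$ *rounds* $j\in[L]$ and $L$ *scales* $i\in\{0,\dots,L-1\}$. Put
$$\eta=\frac1{2L^4},\qquad\theta=\frac{\eta}{100L},\qquad t=\frac{4L}{\theta},\qquad s_i=2^{i+1}t,$$
$$A=\frac{4L^2}{\theta^2},\qquad\lambda=\frac1{72L^4},\qquad K=k+1+\frac{kA}{\lambda}.$$
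Thus $1/\theta=O(L^5)$, $t=800L^6$, $A=O(L^{12})$ and $K=O(kL^{16})$.

Let $V^*$ be a set of $2^Lt$ dummy elements. We call the elements of $P=V\cup V^*$ *parents*. The parents that *mispredict* the entry $(r,c)$ are
$$\mathrm{Mis}_M(r,c)=V^*\cup\{b\in V: M(b,c)\ne M(r,c)\}.$$

**The convex program** The variables are $z=(u,y,x)$, where $u,y\in[0,1]^V$ and $x$ consists of one $V\times P$ matrix $x^i$ for each scale. We think of $u_r$ as the extent to which row $r$ is served, $y_c$ as the extent to which column $c$ is excluded, and $x^i_{rb}$ as the weight that $r$ gives to the parent $b$. Write
$$m^i_r=\sum_{b\in P}x^i_{rb},\qquad m^L_r=1,\qquad \mathrm{err}^i(r,c)=\sum_{b\in \mathrm{Mis}_M(r,c)}x^i_{rb}.$$
Let $\mathcal K(M)$ be the set of all $z$ that satisfy, at every scale $i$,
$$0\le x^i_{rb}\le 1/s_i\quad\text{and}\quad u_r\le m^i_r\le1\qquad(r\in V,\ b\in P),\tag{2.1}$$
$$\sum_{r\in V}x^i_{rb}\le m^{i+1}_b\qquad(b\in V),\tag{2.2}$$
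$$\sum_{r\in V}\big(\mathrm{err}^i(r,c)-y_c\big)_+\le Ks_i\qquad(c\in V).\tag{2.3}$$
This set is compact and convex, and it contains 0.

Let $\delta=1/(n|P|)$ and $h(a)=(a+\delta)\ln(1+a/\delta)$. On $[0,1]$ the function $h$ is increasing and strictly convex, and $0\le h(a)\le a(1+\ln(1+1/\delta))\le 8La$. For a *demand* vector $d\in[0,1]^V$, let $z(M,d)$ be the unique minimizer over $\mathcal K(M)$ of
$$\Phi_d(z)=\|u-d\|^2+A\|y\|^2+\lambda\sum_{i,r,b}h(x^i_{rb}).$$

Start from $d^1=(1,\dots,1)$. In round $j$, let $z^j=(u^j,y^j,x^j)=z(M,d^j)$ and set
$$d^{j+1}_v=\min\Big\{1,\ \Big(d^j_v-u^j_v-\frac1{2L}\Big)_++\Big(\frac{2y^j_v}{\theta}-1\Big)_+\Big\}.\tag{2.4}$$
So unserved demand is carried forward, and an excluded vertex has its demand renewed. We write $x^{j,i}$ and $m^{j,i}$ for the weights and row sums of round $j$ at scale $i$.

**The embedding** Fix a round $j$, a scale $i$ and a row $r$. Let $\mu_r$ be the law of a random set $\sigma\subseteq P$ that contains each $b$ independently with probability $t\,x^{j,i}_{rb}\le1/2$. A column $c$ is *surprising* for $(r,\sigma)$ if
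$$|\sigma\cap\mathrm{Mis}_M(r,c)|\ge32L .$$
Let $\beta_c=\min\{1,(3-y^j_c/\theta)_+\}$. This cutoff equals 1 for $y^j_c\le2\theta$ and vanishes for $y^j_c\ge3\theta$. With $\mathbf e_{c,\gamma}$ denoting the standard basis of $\mathbb R^{V\times\Gamma}$, define
$$v_{r,\sigma}=2^{-i/2}\sum_{c\text{ surprising for }(r,\sigma)}\beta_c\,\mathbf e_{c,M(r,c)},\qquad F^{j,i}_r=\bigoplus_{\sigma\subseteq P}\sqrt{\mu_r(\sigma)}\ \Psi(v_{r,\sigma}).$$
The embedding is
$$f(M)=\bigoplus_j\frac{y^j}{\theta}\ \oplus\ \bigoplus_{j,i,r}F^{j,i}_r .\tag{2.5}$$

Theorem 2.1 follows from Lemmas 2.2 and 2.4. In their proofs $M\ne M'$ are structures on $V$, and a prime marks an object computed from $M'$. The first lemma needs no assumption on the width.

**Lemma 2.2 (Expansion).** *For all structures $M,M'$ on $V$,*
$$\|f(M)-f(M')\|^2\le O(kL^{41})\cdot\mathrm{ND}(M,M').$$

Its proof rests on the stability of the rounds.

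**Proposition 2.3.** *In every round $j$,*
$$\|y^j-y'^j\|^2\le O(L^2)\,\mathrm{ND}(M,M'),\qquad\sum_{i,r,b}\Big(\sqrt{x^{j,i}_{rb}}-\sqrt{x'^{\,j,i}_{rb}}\Big)^2\le O(L^{18})\,\mathrm{ND}(M,M').$$

*Proof.* Let $M$ and $M'$ agree outside a set $X$ of size $\mathrm{ND}(M,M')\ge1$. Define a metric on solutions by
$$\rho(z,\tilde z)^2=\|u-\tilde u\|^2+A\|y-\tilde y\|^2+\lambda\sum_{i,r,b}\Big(\sqrt{x^i_{rb}+\delta}-\sqrt{\tilde x^i_{rb}+\delta}\Big)^2 .$$
We have $a\ln(a/b)-a+b\ge(\sqrt a-\sqrt b)^2$ for $a,b>0$. First-order optimality of $z=z(M,d)$ therefore gives
$$\Phi_d(\tilde z)-\Phi_d(z)\ge\rho(z,\tilde z)^2\qquad\text{for all }\tilde z\in\mathcal K(M).\tag{2.6}$$

*Changing the structure.* We turn any $z\in\mathcal K(M)$ into some $\tilde z\in\mathcal K(M')$ by removing the flow through $X$. Let $\tilde y$ equal 1 on $X$ and $y$ elsewhere. Let $\hat m^L$ be the indicator vector of $V\setminus X$. For $i=L-1,\dots,0$, obtain $\tilde x^i$ from $x^i$ by setting the rows in $X$ to zero and multiplying the weights on each parent $b\in V$ by $\hat m^{i+1}_b/m^{i+1}_b$, where $0/0=0$. Let $\hat m^i$ be the vector of row sums of $\tilde x^i$. Finally put $\tilde u_r=\min\{u_r,\hat m^0_r,\dots,\hat m^{L-1}_r\}$.

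Conditions (2.1) and (2.2) hold by construction. Condition (2.3) for $M'$ is trivial when $c\in X$. It also holds when $c\notin X$, because $\tilde x\le x$ and $\tilde x$ uses no row or parent in $X$.

By (2.2),
$$\|x^i-\tilde x^i\|_1=\|m^i-\hat m^i\|_1\le|X|+\|m^{i+1}-\hat m^{i+1}\|_1 .$$
Each of these norms is thus at most $2L|X|$, and $\|u-\tilde u\|_1\le\|x-\tilde x\|_1\le2L^2|X|$. Since $h$ is increasing and $A\ge4L^2$, we get
$$\Phi_d(\tilde z)\le\Phi_d(z)+2A|X|,\qquad\rho(z,\tilde z)^2\le2A|X| .$$

Take $z=z(M,d)$ and $z'=z(M',d)$. The same repair applied to $z'$ shows that $\Phi_d(z)\le\Phi_d(z')+2A|X|$. Hence $\Phi_d(\tilde z)\le\Phi_d(z')+4A|X|$, and (2.6) gives $\rho(\tilde z,z')^2\le4A|X|$. By the triangle inequality,
$$\rho\big(z(M,d),z(M',d)\big)\le \tau:=4\sqrt{A|X|}.\tag{2.7}$$

*Changing the demand.* We use the standard argument for proximal maps [18]. Let $z=z(M,d)$ and $\bar z=z(M,d')$. Adding the two instances of (2.6) gives $\rho(z,\bar z)^2\le\langle u-\bar u,d-d'\rangle$. As $\|u-\bar u\|\le\rho(z,\bar z)$, it follows that
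$$\rho(z,\bar z)\le\|d-d'\|,\qquad\|(d-u)-(d'-\bar u)\|\le\|d-d'\|.\tag{2.8}$$

*Iterating.* Let $a_j=\|d^j-d'^j\|$, so that $a_1=0$. By (2.7) and (2.8), both $\rho(z^j,z'^j)$ and $\|(d^j-u^j)-(d'^j-u'^j)\|$ are at most $a_j+\tau$. In particular $\|y^j-y'^j\|\le(a_j+\tau)/\sqrt A$. Now (2.4) gives
$$a_{j+1}\le\Big(1+\frac2{\theta\sqrt A}\Big)(a_j+\tau)=\Big(1+\frac1L\Big)(a_j+\tau).$$
Consequently $\rho(z^j,z'^j)\le a_j+\tau\le3L\tau$ for all $j\le L$. This proves the bound for $y$.

For $x$, use $|\sqrt a-\sqrt b|\le|\sqrt{a+\delta}-\sqrt{b+\delta}|+\sqrt\delta$. The sum in the statement is then at most $18L^2\tau^2/\lambda+2L=O(L^{18})|X|$. $\square$

*Proof of Lemma 2.2.* Keep the set $X$. By Proposition 2.3, the coordinates $y^j/\theta$ contribute $O(L^{13})|X|$ in total. Now fix $j$ and $i$.

Consider a column $c$ with $\beta_c>0$, so that $y^j_c<3\theta$. By (2.3), at most $Ks_i/\theta$ rows have $\mathrm{err}^i(r,c)>4\theta$. For any other row, $|\sigma\cap\mathrm{Mis}_M(r,c)|$ has mean at most $4\theta t=16L$, so $c$ is surprising with probability at most $e^{-16L/3}\le1/n$. With $Q=4Kt/\theta=O(kL^{27})$, we obtain
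$$2^{-i}\sum_r\Pr_{\sigma\sim\mu_r}[c\text{ is surprising for }(r,\sigma)]\le Q\qquad\text{whenever }\beta_c>0.\tag{2.9}$$
The same holds for $M'$.

Since the values of $\Psi$ are unit vectors,
$$\sum_r\|F_r-F'_r\|^2\le2\sum_rH^2(\mu_r,\mu'_r)+2\sum_{r,\sigma}\min\{\mu_r(\sigma),\mu'_r(\sigma)\}\,\min\{2,\|v_{r,\sigma}-v'_{r,\sigma}\|^2\}.\tag{2.10}$$
Two Bernoulli laws with parameters $p,p'\le1/2$ satisfy $H^2\le2(\sqrt p-\sqrt{p'})^2$. By Proposition 2.3, the first sum on the right is therefore $O(tL^{18})|X|=O(L^{24})|X|$.

In the second sum, the terms with $r\in X$ contribute at most $2|X|$. By (2.2), the terms with $\sigma\cap X\ne\emptyset$ contribute at most $2t\sum_r\sum_{b\in X}x^{j,i}_{rb}\le2t|X|$. We bound the remaining terms one column at a time.

- If $c\notin X$, then $M(r,c)=M'(r,c)$, and $c$ is surprising in both structures or in neither. If $\beta_c\neq\beta'_c$, one of the two is positive, and we apply (2.9) to that structure. The column contributes at most $Q(\beta_c-\beta'_c)^2$.
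- If $c\in X$, we use $\|a-b\|^2\le\|a\|^2+\|b\|^2$ for nonnegative vectors and apply (2.9) to each structure. The column contributes at most $2Q$.

Finally, $\|\beta-\beta'\|^2\le\|y^j-y'^j\|^2/\theta^2=O(L^{12})|X|$. So (2.10) is $O(kL^{39})|X|$, and summing over the $L^2$ pairs $(j,i)$ completes the proof. $\square$

**Lemma 2.4 (Contraction).** *If $M$ has alternation width at most $k$, then for every structure $M'$ on $V$,*
$$\mathrm{ND}(M,M')\le O(L^4)\cdot\|f(M)-f(M')\|^2 .$$

We need two propositions. The first says that every pair of vertices is attended to in some round. It is the only place where the width is used.

**Proposition 2.5.** *Let $M$ have alternation width at most $k$. Any two vertices, not necessarily distinct, can be named $r$ and $c$ so that, in some round $j$,*
$$u^j_r\ge\frac1{2L}\qquad\text{and}\qquad y^j_c<\theta .$$

*Proof.* We first show that the support $U_j$ of $d^j$ halves in each round. Write $d=d^j$ and order $U_j$ as in Definition 1.1. In this order, represent the rows $r\in U_j$ by consecutive intervals $I_r\subseteq[0,\|d\|_1]$ of length $d_r$. The other rows get empty intervals.

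At scale $i$, cut $[0,\|d\|_1]$ into blocks $J$ of length $s_i$, the last of which may be shorter. For $r,b\in V$ put
$$x^i_{rb}=\frac1{s_i}\sum_J|I_r\cap J|\,|I_b\cap J| .$$
This matrix is symmetric, its entries are at most $1/s_i$, and its row $r$ sums to at most $d_r$. Spread the missing weight of each row uniformly over $V^*$, so that $m^i=d$. With $u=d$, conditions (2.1) and (2.2) hold.

Each block accounts for total weight at most $s_i$, including its weight on dummies. A block contributes to $\sum_r\mathrm{err}^i(r,c)$ only if it is the last block or contains an alternation of $c$ in its interior. This sum is therefore at most $(\mathrm{alt}(c)+1)s_i$.

Put $y_c=1$ if $\mathrm{alt}(c)>k+kA/\lambda$, and $y_c=0$ otherwise. Then (2.3) holds. By Definition 1.1, at most $\lambda|U_j|/A$ columns have $y_c=1$. Comparing $z^j$ with this feasible point, we get
$$\Phi_d(z^j)\le\lambda|U_j|+8\lambda L^2|U_j|\le9\lambda L^2|U_j| .$$
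A vertex $v\in U_{j+1}$ has $d_v-u^j_v>1/(2L)$ or $y^j_v>\theta/2$. In either case it contributes at least $1/(4L^2)$ to $\Phi_d(z^j)$. Hence $|U_{j+1}|\le36\lambda L^4|U_j|=|U_j|/2$, and $d^{L+1}=0$.

Now take two vertices. Let $j_0$ be the last round in which one of them has $y$-value at least $\theta$. Call that vertex $r$ and the other $c$. If there is no such round, put $j_0=0$ and name them arbitrarily. Then $d^{j_0+1}_r=1$. Since $d^{j+1}_r\ge d^j_r-u^j_r-1/(2L)$ and $d^{L+1}_r=0$, we have $\sum_{j>j_0}u^j_r\ge1/2$. Some round $j>j_0$ is thus as required. $\square$

Let $D=\{(r,c)\in V\times V:M(r,c)\ne M'(r,c)\}$ be the symmetric set of *conflicts*. A conflict $(r,c)$ is *exposed at $(j,i)$* if
$$y^j_c\le2\theta,\qquad y'^j_c\le2\theta,\qquad\sum_{b\in P:\ (b,c)\notin D}x^{j,i}_{rb}\ge32\theta .$$
The last sum includes the dummies.

**Proposition 2.6.** *There is a set $B\subseteq V$ with $|B|\le4\|f(M)-f(M')\|^2$ such that, for every $v\notin B$ and all $j,i$:*

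1. *$|y^j_v-y'^j_v|<\theta$.*
2. *Among the conflicts exposed at $(j,i)$ with both ends outside $B$, fewer than $2^i$ have row $v$, and fewer than $2^i$ have column $v$.*

*Proof.* Put the vertices that violate the first condition into $B$. There are at most $\sum_j\|y^j-y'^j\|^2/\theta^2$ of them.

Fix $j$ and $i$, and let $N_r$ be the number of exposed conflicts in row $r$. If $(r,c)\in D$ and $(b,c)\notin D$, then $b\in\mathrm{Mis}_M(r,c)\cup\mathrm{Mis}_{M'}(r,c)$. When $(r,c)$ is exposed, $\sigma\sim\mu_r$ contains at least $32\theta t=128L$ such parents in expectation. Except with probability $e^{-16L}\le1/(2n)$, it contains more than $64L$ of them, and then $c$ is surprising for $(r,\sigma)$ in at least one of the two structures. As $\beta_c=\beta'_c=1$ and $M(r,c)\ne M'(r,c)$, column $c$ then contributes at least $2^{-i}$ to $\|v_{r,\sigma}-v'_{r,\sigma}\|^2$.

By a union bound, $\|v_{r,\sigma}-v'_{r,\sigma}\|^2\ge N_r/2^i$ with probability at least $1/2$. For unit vectors $w,w'$ with real inner product $\kappa$, and any reals $a,a'$, we have $\|aw-a'w'\|^2\ge a^2(1-\kappa^2)$. Therefore
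$$\|F_r-F'_r\|^2\ge\sum_\sigma\mu_r(\sigma)\big(1-e^{-\|v_{r,\sigma}-v'_{r,\sigma}\|^2}\big)\ge\tfrac14\min\{1,N_r/2^i\}.$$

Add to $B$ the rows with $N_r\ge2^i$. Also add the columns that lie in at least $2^i$ exposed conflicts of the other rows. This adds at most $\sum_r\min\{1,N_r/2^i\}\le4\sum_r\|F_r-F'_r\|^2$ vertices. Summing over $j$ and $i$ gives the bound on $|B|$. $\square$

*Proof of Lemma 2.4.* We enlarge $B$ to a set that meets every conflict, going from coarse scales to fine ones. For $j\in[L]$ and $0\le i\le L$, let
$$C^j=\{c\notin B:y^j_c<\theta\},\qquad R^j_i=\{r\in V:m^{j,i}_r\ge\eta\}.$$
Start with $X_L=Z^j_L=B$. For $i=L-1,\dots,0$ define
$$\begin{aligned}
Y^j_{i+1}&=Z^j_{i+1}\cup(X_{i+1}\setminus R^j_{i+1}),\\
Z^j_i&=B\cup\Big\{r\in R^j_i:\ \sum_{b\in Y^j_{i+1}}x^{j,i}_{rb}\ge\Big(1-\frac1L\Big)m^{j,i}_r\Big\},\\
X_i&=X_{i+1}\cup\bigcup_j\Big\{r\in Z^j_i:\ m^{j,i}_r\ge\frac1{2L}\Big\}.
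\end{aligned}$$

*The set $X_0$ meets every conflict.* We prove by downward induction on $i$ that every $c\notin X_i$ has the following properties.

- (a) If $c\in C^j$, then $c$ conflicts with fewer than $2^i$ vertices of $R^j_i\setminus Z^j_i$.
- (b) The vertex $c$ conflicts with at most $2L(2^i-1)$ vertices outside $X_i$.

Both are trivial for $i=L$, since $n<2^L$. Assume them for $i+1$. We claim that
$$\text{every conflict }(r,c)\text{ with }r\in R^j_i\setminus Z^j_i\text{ and }c\in C^j\setminus X_i\text{ is exposed at }(j,i).\tag{2.11}$$
The conditions on $y^j_c$ and $y'^j_c$ follow from $c\in C^j$ and Proposition 2.6. Since $r\in R^j_i\setminus Z^j_i$, row $r$ puts weight more than $\eta/L=100\theta$ on parents outside $Y^j_{i+1}$. A vertex outside $Y^j_{i+1}$ lies in $R^j_{i+1}\setminus Z^j_{i+1}$ or outside $X_{i+1}$. By the induction hypothesis, at most $(2L+1)2^{i+1}$ such vertices conflict with $c$. By (2.1), their total weight is at most $(2L+1)/t\le\theta$. This leaves weight at least $99\theta$ on parents that do not conflict with $c$, which proves (2.11).

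Property (a) now follows from Proposition 2.6. For (b), take a conflict with both ends outside $X_i$, and orient it as $(r,c)$ by Proposition 2.5, in some round $j$. Then $c\in C^j$ and $m^{j,i}_r\ge u^j_r\ge1/(2L)\ge\eta$. Since $r\notin X_i$, we have $r\notin Z^j_i$. So the conflict is exposed at $(j,i)$ by (2.11). For each $j$, a vertex lies in at most $2(2^i-1)$ such conflicts. This proves (b).

For $i=0$, property (b) says that $M$ and $M'$ agree outside $X_0$.

*The set $X_0$ is small.* Let $w_i$ be the maximum of $\sum_{r\in Z^j_{i'}}m^{j,i'}_r$ over all $j$ and all $i'\ge i$. Then $w_L=|B|$, and the definition of $X_i$ gives
$$|X_i|\le|B|+2L^3w_i .$$
By the definition of $Z^j_i$ and the flow condition (2.2),
$$\Big(1-\frac1L\Big)\sum_{r\in Z^j_i\setminus B}m^{j,i}_r\ \le\sum_{b\in Y^j_{i+1}}m^{j,i+1}_b\ \le\ w_{i+1}+\eta|X_{i+1}|\ \le\ \Big(1+\frac1L\Big)w_{i+1}+\eta|B| .$$
Thus $w_i\le2|B|+\frac{L+1}{L-1}w_{i+1}$. Since $\big(\frac{L+1}{L-1}\big)^L\le9$, we get $w_0=O(L)|B|$. We conclude that
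$$\mathrm{ND}(M,M')\le|X_0|\le O(L^4)|B|\le O(L^4)\|f(M)-f(M')\|^2 .\qquad\square$$

The product of the bounds in Lemmas 2.2 and 2.4 is $O(kL^{45})$, which proves Theorem 2.1.

## 3 Applications

We bound the alternation width for small classes (Section 3.1), for classes with few neighborhoods (Section 3.2), and for sparse graphs (Section 3.3). We then turn to sketching and near neighbor search (Sections 3.4 and 3.5).

### 3.1 Embedding small classes

**Theorem 3.1.** *Let $\mathcal C$ be a hereditary class of binary structures, and let $g\ge1$ satisfy $|\mathcal C_m|\le g^m m!$ for all $m\le n$. Then the node distance on members of $\mathcal C$ with at most $n$ vertices embeds into $\ell_2^2$ with distortion $O(g\log^{48}n)$.*

For a small class $g$ is constant, and if $|\mathcal C_n|\le(n!)^{1+o(1)}$ we may take $g=n^{o(1)}$. Hereditary classes of bounded twin-width are small [7]. They include the proper minor-closed classes and the classes of bounded clique-width. Ancestor relations of rooted forests also form a small class, with $(n+1)^{n-1}$ members. For them, $\mathrm{ND}$ is within a factor 2 of the insertion–deletion distance between unordered forests with distinct labels.

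The theorem follows from Theorem 2.1 and the next two lemmas. These adapt arguments of [6] and [25], and we include the proofs to cover general structures and growing $g$. Say that $M$ has *trace density* at most $\kappa$, where $\kappa\ge1$, if for every nonempty set $W$ of columns the rows of $M$ have at most $\kappa|W|$ distinct restrictions to $W$.

**Lemma 3.2.** *Under the hypothesis of Theorem 3.1, every $M\in\mathcal C$ with at most $n$ vertices has trace density $O(g\log n)$.*

*Proof.* We may assume $g\le n$. Let $|W|=m$ and $q=m\lceil\log n\rceil$. Suppose that $N\ge2q$ vertices outside $W$ have distinct restrictions to $W$. Fix an enumeration of $W$ and append to it a sequence of $q$ distinct vertices from among these $N$. Different sequences give different members of $\mathcal C_{m+q}$. Hence
$$(N/2)^q\le g^{m+q}(m+q)!\le(2qg)^q(gn)^m\le(8qg)^q .$$
So $N\le16gq$. The rows in $W$ add at most $m$ further restrictions. $\square$

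**Lemma 3.3.** *A structure with at most $n$ vertices and trace density at most $\kappa$ has alternation width $O(\kappa\log^2n)$.*

*Proof.* Give the columns positive weights. We claim that among any $N\ge2$ rows, some two differ on at most a $4\kappa\ln n/N$ fraction of the weight. This is trivial for $N\le\kappa$. Otherwise, sample $m=\lceil N/\kappa\rceil-1\ge N/(2\kappa)$ columns according to their weights. If the claim failed, the sample would separate all $N$ rows with probability at least $1-\binom n2e^{-2\ln n}>0$. This is impossible, since $\kappa m<N$.

Start with unit weights and all rows active. Repeatedly join such a pair of active rows by an edge, double the weights of the columns on which they differ, and deactivate one of the two. This builds a spanning tree, and the final total weight is at most
$$n\prod_{N=2}^n(1+4\kappa\ln n/N)\le ne^{4\kappa\ln^2n}.$$
So each column changes its value across $O(\kappa\log^2n)$ tree edges. In a depth-first ordering it has at most twice that many alternations. Restricting the ordering to a subset $U$ does not increase their number. $\square$

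### 3.2 Embedding monadically dependent classes

By Lemma 3.3, every class of bounded trace density has polylogarithmic distortion. For graphs, this condition is known as linear neighborhood complexity.

A graph class is *monadically dependent* if no first-order transduction produces all graphs from it. Nowhere dense classes are an example. Dreier, Mählmann, McCarty, Pilipczuk and Toruńczyk [11, Theorem 2] proved the following for every monadically dependent class $\mathcal C$ and every $\varepsilon>0$. If $G\in\mathcal C$ and $W\subseteq V(G)$ is nonempty, then the neighborhoods of the vertices of $G$ have $O_{\mathcal C,\varepsilon}(|W|^{1+\varepsilon})$ distinct intersections with $W$.

**Theorem 3.4.** *A graph class is monadically dependent if and only if every class obtained from it by a first-order transduction has distortion $n^{o(1)}$.*

*Proof.* Transductions compose, so they preserve monadic dependence. By [11], a monadically dependent class has trace density $n^{o(1)}$, and Lemma 3.3 and Theorem 2.1 apply. Conversely, the class of all graphs has distortion $\Omega(\sqrt n)$ by Theorem 4.2. $\square$

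### 3.3 Embedding sparse graphs

A graph is *$q$-degenerate* if each of its nonempty subgraphs has a vertex of degree at most $q$. Already for $q=2$ the trace density can be polynomial in $n$. This is why Definition 1.1 allows some columns to alternate often.

**Theorem 3.5.** *For $q\ge1$, the node distance on $q$-degenerate graphs with at most $n$ vertices embeds into $\ell_2^2$ with distortion $O(q\log^{45}n)$.*

*Proof.* Fix $U$. Let $\deg_U(c)$ be the number of neighbors of $c$ in $U$, and let $W=\{c:\deg_U(c)>2q\}$. The set $U\cup W$ spans at most $q(|U|+|W|)$ edges, so $\sum_{c\in W}(\deg_U(c)-2q)\le2q|U|$. Every ordering of $U$ has $\mathrm{alt}(c)\le2\deg_U(c)$. Hence the alternation width is at most $4q$. $\square$

### 3.4 Sketching algorithms

In the sketching model, two parties with shared random coins compress their inputs separately. A referee who sees only the two sketches must decide, with probability at least $2/3$, whether the inputs are close or far. For running times we assume that $\Gamma$ is fixed, that names have $n^{O(1)}$ bits, and that real arithmetic has unit cost.

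**Theorem 3.6 (Sketching).** *There is an absolute constant $C$ such that the following holds for all $k,R\ge1$. For structures with at most $n$ vertices and alternation width at most $k$, sketches of $O(1)$ bits distinguish $\mathrm{ND}\le R$ from $\mathrm{ND}>CRk\log^{45}n$. The sketches are computable in expected polynomial time, and no ordering needs to be supplied.*

*Proof.* One pairwise independent map $\pi$ reduces the problem to a common vertex set. We may assume that $n$ is large, so its failure probability is small.

Each $\mathcal K(M)$ has a linear description of polynomial size with auxiliary variables. A deterministic polynomial-time algorithm therefore finds a feasible point whose value is within $1/(10L^2)$ of the optimum. Such points suffice. By (2.6), they change $\tau$ in Proposition 2.3 by at most a constant factor. In Proposition 2.5 they give $|U_{j+1}|\le|U_j|/2+0.4$, which for integers still means $|U_{j+1}|\le|U_j|/2$.

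It remains to avoid the sum over all $\sigma$. Draw a shared uniform vector $\xi\in[0,1]^P$. For a fixed $(j,i,r)$, let $p_b=t\,x^{j,i}_{rb}$ and
$$\varphi_b=\frac\pi2\min\Big\{1,\Big(\frac12+\frac t2\Big(1-\frac{\xi_b}{p_b}\Big)\Big)_+\Big\},$$
with $\varphi_b=0$ if $p_b=0$. Given $\xi$, put each $b$ into $\sigma$ independently with probability $\sin^2\varphi_b$. By symmetry about $\xi_b=p_b$, this probability has mean $p_b$, so the unconditional law of $\sigma$ is still $\mu_r$. Define $F_r$ using the conditional law, and regard it as a square-integrable function of $\xi$.

Section 2 used only the unconditional law and the bound on $H^2$. The new Hellinger term is at most $\sum_b\mathbb E(\varphi_b-\varphi'_b)^2$. Suppose that $p_b>p'_b$. Both angles vanish unless $\xi_b\le2p_b$. Treating the cases $p'_b\ge p_b/2$ and $p'_b<p_b/2$ separately gives $|\varphi_b-\varphi'_b|\le O(t)(p_b-p'_b)/p_b$. Hence
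$$\mathbb E(\varphi_b-\varphi'_b)^2\le O(t^2)\big(\sqrt{p_b}-\sqrt{p'_b}\big)^2 .$$
The first sum on the right of (2.10) becomes $O(L^{36})|X|$, so both lemmas continue to hold.

Membership of $b$ in $\sigma$ is determined by $\xi_b$, except with probability $2p_b/t$. The expected number of sets $\sigma$ that are possible given $\xi$ is thus at most $\prod_b(1+2p_b/t)\le e^2$. Evaluating the embedding at a random $\xi$ and a Gaussian $\zeta$ therefore gives a vector of polynomially bounded norm, whose nonzero coordinates can be listed in expected polynomial time.

Take the inner product of this vector with shared four-wise independent signs [2]. For two inputs, the squared modulus of the difference has mean $\|f(M)-f(M')\|^2$ and polynomially bounded variance. For $M\ne M'$ the mean is $\Omega(L^{-4})$. By Chebyshev's inequality, polynomially many repetitions give a map into polynomial dimension that preserves a given squared distance within a factor 2, with probability at least $1-1/n$.

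Finally, apply the Euclidean locality-sensitive hash of [10]: project onto a Gaussian direction and round to a randomly shifted grid. For a suitable grid width and a large enough $C$, close pairs collide with probability at least $0.9$ and far pairs with probability at most $0.1$. Hashing the grid cell to four bits gives the sketch. $\square$

### 3.5 Near neighbor search

By increasing $C$, the two collision probabilities above can be brought arbitrarily close to 1 and 0. The reduction of Indyk and Motwani [14] then applies. Candidates can be checked using a maximal matching of conflicts, which approximates $\mathrm{ND}$ within a factor 2.

Thus, for every fixed $\varepsilon>0$ and every radius, $N$ structures with at most $n$ vertices and alternation width at most $k$ can be stored in space $N^{1+\varepsilon}n^{O(1)}$. Near neighbor queries of the same kind are answered with constant success probability, in expected time $N^\varepsilon n^{O(1)}$, with approximation factor $O_\varepsilon(k\log^{45}n)$.

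## 4 Lower bounds

Here we assume $|\Sigma|\ge n$. All the lower bounds come from one inequality. For a set $S$ of edges, let $V(S)$ be the set of their endpoints.

**Lemma 4.1.** *Let $F$ be a graph with $N$ vertices, maximum degree at most $\Delta$, and at least $\Delta N/8$ edges, where $\Delta\ge1$. Suppose that $|V(S)|\ge\gamma\min\{1,|S|/\Delta\}$ for all $S\subseteq E(F)$. Then embedding the spanning subgraphs of $F$ into $\ell_2^2$ requires distortion $\Omega(\gamma)$. The hypothesis always holds with $\gamma=\sqrt\Delta$.*

*Proof.* Let $f$ be a non-contracting embedding with distortion $\alpha$. View it as a function on $\{0,1\}^{E(F)}$ with Fourier coefficients $\hat f(S)$. Let $G$ be a uniformly random spanning subgraph, and obtain $G^v$ by resampling the edges at $v$. Since $\mathrm{ND}(G,G^v)\le1$,
$$2\sum_S|V(S)|\,\|\hat f(S)\|^2=\sum_v\mathbb E\|f(G)-f(G^v)\|^2\le\alpha N .$$

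Let $Z$ contain each edge of $F$ independently with probability $1/(2\Delta)$. A given edge is an isolated edge of $Z$ with probability at least $1/(2e\Delta)$. Hence $\mathbb E\,\mathrm{ND}(G,G\triangle Z)=\Omega(N)$, and
$$\Omega(N)\le\mathbb E\|f(G)-f(G\triangle Z)\|^2=2\sum_S\big(1-(1-1/\Delta)^{|S|}\big)\|\hat f(S)\|^2\le\frac{\alpha N}\gamma .$$
The last statement of the lemma follows from $|V(S)|\ge\sqrt{|S|}$. $\square$

**Theorem 4.2.** *The class of all graphs, and the class of all binary structures over any set of types that can encode graphs, have distortion $\Theta(\sqrt n)$. For integers $2\le k\le\sqrt n$, the graphs of maximum degree at most $k$ have distortion $\Omega(k/\log k)$.*

*Proof.* The first lower bound is Lemma 4.1 for the complete graph.

For the upper bound we use vertex sampling, as in [5]. Let $W$ contain each name independently with probability $n^{-1/2}$. The probability that $M$ and $M'$ induce different structures on $W$ is an $\ell_1$ metric, and it is at most $\mathrm{ND}(M,M')/\sqrt n$. By maximality, there are at least $\mathrm{ND}(M,M')/2$ disjoint sets of at most two names on which the structures differ. So the probability is also $\Omega(\mathrm{ND}(M,M')/n)$.

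For the last claim we may assume that $k$ is large. Let $F$ be a random graph on $N=k^2$ vertices with edge probability $1/(2k)$. With high probability it has maximum degree at most $k$ and at least $kN/8$ edges. Put $q=\lceil4\log k\rceil$. For $m\le k$, the expected number of $m$-sets that span at least $qm$ edges is at most
$$N^m\Big(\frac{em}{4qk}\Big)^{qm}\le k^{-2m}.$$
So with high probability there is no such set. Lemma 4.1 then applies with $\Delta=k$ and $\gamma=k/q$. $\square$

Graphs of maximum degree $k$ have alternation width at most $2k$. Together with Theorem 2.1, this shows that the distortion of alternation width $k$ is $\min\{k,\sqrt n\}$ up to polylogarithmic factors.

**Theorem 4.3.** *Let $\mathcal C$ be a graph class closed under isomorphism and subgraphs. Let $q\ge1$ be the largest degeneracy of a member with at most $n$ vertices. Then the distortion of $\mathcal C$ is $\Omega(\sqrt{q/\log n})$ and $O(q\log^{45}n)$.*

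*Proof.* The upper bound is Theorem 3.5. For the lower bound we find a nearly regular subgraph by Pyber's argument [21].

The class contains a bipartite graph with at most $n$ vertices and minimum degree at least $q/2$. In its larger side, choose an inclusion-minimal nonempty set $W_1$ with at most $|W_1|$ neighbors. By minimality and Hall's theorem, there is a perfect matching between $W_1$ and its neighborhood. Delete this matching and repeat inside $W_1$. The degrees in the current set drop by one in each step, so we obtain $\lceil q/2\rceil$ edge-disjoint matchings on nested vertex sets.

Some $\Delta=\Omega(q/\log n)$ of these matchings have sizes within a factor 2 of each other. Their union satisfies the hypothesis of Lemma 4.1 with $\gamma=\sqrt\Delta$. $\square$

**Theorem 4.4.** *For every $0<\varepsilon\le1$ there is a hereditary graph class $\mathcal C$ that, for all large $n$, satisfies $|\mathcal C_n|\le(n!)^{1+\varepsilon}$ and has distortion $\Omega(n^{\varepsilon^2/64})$.*

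*Proof.* Let $a=\varepsilon/2$. For each large $n$, put $w=\lfloor n^{a^2/8}\rfloor$ and $\ell=\lfloor n/w\rfloor$. Replace each vertex of the complete graph $K_w$ by $\ell$ copies, and each edge by an independent uniformly random perfect matching between the corresponding copies.

Any $q$ given pairs are all edges with probability at most $(e/\ell)^q$. For $m\le n^{1-a/2}$, the expected number of $m$-sets that span at least $q=\lceil(1+a)m\rceil$ edges is therefore at most
$$\Big(\frac{en}m\Big)^m\Big(\frac{8wm}n\Big)^{q}\le\big(200\,n^{-a^2/4}\big)^m .$$
For large $n$ these bounds sum to less than 1. Fix a choice of matchings with no such set.

For a spanning subgraph $H$ of $K_w$, let $\tilde H$ consist of the matchings that replace the edges of $H$. Lifting a vertex cover and a maximum matching of $H\triangle H'$ gives
$$\tfrac\ell2\,\mathrm{ND}(H,H')\le\mathrm{ND}(\tilde H,\tilde H')\le\ell\,\mathrm{ND}(H,H').$$
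By Theorem 4.2, the graphs $\tilde H$ require distortion $\Omega(\sqrt w)=\Omega(n^{\varepsilon^2/64})$.

Let $\mathcal C$ be the hereditary closure of all the graphs $\tilde H$, over all large $n$. We count its members on $[m]$. Those that come from an $n$ with $m\le n^{1-a/2}$ have at most $(1+a)m$ edges, so there are at most $2^{O(m)}m^{(1+a)m}$ of them. Every other $n$ is at most $m^{1+a}$, and contributes at most $2^{w^2}n^m\le2^mm^{(1+a)m}$ graphs. Hence $|\mathcal C_m|\le2^{O(m)}m^{(1+a)m}\le(m!)^{1+\varepsilon}$ for large $m$. $\square$
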